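# How Many Task Sizes Does Coded Computation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded matrix multiplication, as introduced by Lee, Lam, Pedarsani, Papailiopoulos and Ramchandran, gives tasks of equal size to $n$ statistically identical workers. We determine how much unequal sizes can reduce the expected runtime. In our model, each worker receives one task fixed in advance and returns one message. Its runtime is the task size times an independent sample from a common distribution.

For the shifted-exponential distribution, we prove that an MDS code with equal tasks is exactly optimal, for every $n$ and every straggling parameter. For general distributions, equal tasks can be far from optimal. In the worst case over distributions, which may depend on $n$, they lose a factor of $(1+o(1))\,n/(e\ln n)$. Two task sizes reduce the worst-case loss to $\Theta(\log n)$, and three reduce it to $\Theta(\log\log n)$. For every fixed $d\ge2$, the worst-case loss with $d$ sizes has the order of the $(d-1)$-fold iterated logarithm of $n$.

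## I. Introduction

A distributed job that needs every worker's answer runs at the pace of its slowest worker. Erasure codes remove this dependence. Lee et al. [1] split a matrix into $k$ blocks, encode them into $n$ blocks with an MDS code, and recover a matrix product from the first $k$ responses. For shifted-exponential runtimes, the best $k$ is $\Theta(\log n)$ times faster than uncoded computation.

Their analysis leaves two questions about how much more is possible. First, their lower bound on the expected runtime is $1/n$, while their scheme takes about $3.15/n$ when the straggling parameter is one. Second, they state without proof that a symmetric allocation is optimal for homogeneous workers [1, Sec. III-C and Remark 1]. That statement is made for a general runtime distribution, and it reduces code design to the choice of $k$.

We show that the statement is exactly right for the shifted-exponential distribution, which closes the gap for every $n$. For other distributions it can fail by a factor almost linear in $n$. We then find the order of the worst-case loss for every fixed number of task sizes.

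### A. Overview of the Main Results

A small example shows why identical workers may need different tasks. Take four workers. Each would finish the whole job in time $1$ with probability $0.3$, and in time $100$ otherwise. The $(4,k)$ MDS codes with $k=1,2,3,4$ have expected runtimes of about $24.77$, $32.76$, $30.57$ and $24.80$.

Now give the whole job to each of two workers, and one half to each of the other two. The expected runtime becomes
$$0.09\cdot\tfrac12+0.91\cdot0.51\cdot1+0.91\cdot0.49\cdot50\approx22.80 .$$
The large tasks let one fast worker finish the job alone. The small tasks limit the delay when that does not happen.

The following informal theorems concern the one-message model of Sec. III-A.

**Theorem 1 (Shifted-exponential runtimes).** *For every number of workers and every straggling parameter, no allocation has a smaller expected runtime than the best MDS code with equal tasks.*

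The formal statement and its proof are in Sec. III-C.

**Theorem 2 (General runtimes).** *Compare the best allocation that uses at most $d$ task sizes with the best unrestricted allocation. As $n\to\infty$, the supremum over runtime distributions of the ratio of their expected runtimes is as follows.*

| Number of task sizes | Worst-case ratio |
|---|---|
| $1$ | $(1+o(1))\,n/(e\ln n)$ |
| $2$ | $\Theta(\ln n)$ |
| $3$ | $\Theta(\ln\ln n)$ |
| any fixed $d\ge2$ | $\Theta(\ln^{(d-1)}n)$ |

Here $\ln^{(j)}$ is the $j$-fold iterated logarithm. In particular, no fixed number of task sizes is within a constant factor of optimal for all $n$ and all distributions. The formal statements are in Sec. IV-A.

Sec. II reviews related work. Sec. III gives the model and treats the shifted-exponential case, Sec. IV treats general distributions, and Sec. V lists open problems.

## II. Related Work

### A. Load Allocation in Coded Computation

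The closest work is by Reisizadeh et al. [2]. They extend the model of [1] to unequal loads in order to handle heterogeneous clusters, and we use their scaling of runtime with load. They give an allocation that is asymptotically optimal as $n\to\infty$ for shifted-exponential runtimes. For identical workers and a fixed straggling parameter, this already identifies the leading term of the optimal runtime. Theorem 1 removes both the limit and the error term. Further allocations for heterogeneous clusters appear in [3], [4].

For homogeneous clusters, Peng, Soljanin and Whiting [5] study the best code rate under several runtime distributions, with tasks of equal size. Behrouzi-Far and Soljanin [6] show that a balanced assignment of replicated batches is optimal for exponential service times. We know of no earlier determination of the worst-case loss from limiting the number of task sizes.

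Hierarchical codes [7] and rateless codes [8] let a worker return many partial results. They lie outside the one-message model of [1], and our lower bounds do not apply to them.

### B. Distributed Storage Allocation

Asymmetric allocations are known to beat symmetric ones in a related storage problem. Leong, Dimakis and Ho [9] spread a storage budget over nodes that fail independently, and maximize the probability that the surviving nodes hold one unit of data. Alon et al. [10] connect this problem to conjectures of Erdős and Samuels. Our recovery condition is the same. However, we have no budget, a larger task takes longer to finish, and the objective is an expected time.

## III. Coded Computation with Unequal Loads

### A. Setup and Notation

A master wants $\mathbf{Av}$, where $\mathbf A$ has $q$ rows. Worker $i$ stores an encoding of $\mathbf A$, receives $\mathbf v$, and returns one message of $\ell_iq$ symbols. We call $\ell_i$ its *load*. The message arrives at time
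$$T_i=\ell_iX_i .$$
The $X_i$ are independent positive random variables with a common distribution function $F$ that has a density. This is the mother distribution of [1]. As there, loads are fixed in advance, and encoding and decoding times are not counted. We write $\bar F=1-F$, and $X_{(k)}$ for the $k$th smallest $X_i$.

A set of workers can determine $\mathbf{Av}$ only if its total load is at least one. Over a finite field this holds for arbitrary, possibly nonlinear, codes, because for $\mathbf v\ne0$ the product can be any vector of length $q$. For real linear codes it follows by counting dimensions. Conversely, when the $\ell_iq$ are integers and the field is large enough, an MDS code of dimension $q$ applied to the rows makes every such set sufficient. This leads to the following definition.

**Definition 1 (Runtime of an allocation).** The work finished by time $t$ and the runtime are
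$$W(t)=\sum_i\ell_i\mathbf 1\{T_i\le t\},\qquad T=\min\{t:W(t)\ge1\},$$
with $T=\infty$ if no such time exists. Let $T_d^\star$ be the infimum of $\mathbb E T$ over allocations in $(0,1]^n$ with at most $d$ distinct loads, and let $T^\star=T_n^\star$.

Restricting loads to $(0,1]$ loses nothing. Lowering a load that exceeds one to one cannot increase $T$, and neither can giving an idle worker a load already in use.

With a common load $\ell$, the master needs $k=\lceil1/\ell\rceil$ responses, and $\ell\ge1/k$. Hence
$$T_1^\star=\min_{1\le k\le n}\frac{\mathbb E X_{(k)}}k, \tag{1}$$
which is the runtime of the best MDS scheme of [1].

### B. Preliminaries

A worker that finishes by time $t$ has load at most $t/X_i$. Thus
$$\ell_i\mathbf 1\{T_i\le t\}\le t/X_i,\qquad\text{and so}\qquad T\sum_i1/X_i\ge1. \tag{2}$$

We use the Chernoff bounds $\Pr(N\le\nu/2)\le e^{-\nu/8}$ and $\Pr(N\ge2\nu)\le e^{-\nu/3}$ for a binomial variable $N$ with mean $\nu$. We also use
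$$\sum_{j<h}\binom gj u^j\le\Big(\frac{ey}h\Big)^h\qquad\text{for }u\ge0,\ y\ge\max\{gu,h\}. \tag{3}$$
This holds because the $j$th term is at most $y^j/j!\le(y/h)^h\,h^j/j!$.

Our examples use discrete distributions. Multiplying each $X_i$ by an independent uniform variable on $[1,1+\delta]$ produces a density and changes every runtime by a factor in $[1,1+\delta]$. Since $\delta>0$ is arbitrary, the examples carry over to distributions with densities.

### C. Optimal Allocation: The Shifted-exponential Case

Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$.

**Theorem 3 (Exact optimality of equal loads).** *Let $F(x)=1-e^{-\mu(x-1)}$ for $x\ge1$. For every $n\ge1$ and $\mu>0$,*
$$T^\star=T_1^\star=\min_{1\le k\le n}\frac1k\Big(1+\frac{H_n-H_{n-k}}\mu\Big).$$

By the computation in [1, Sec. III-D], this value is asymptotic to $-W_{-1}(-e^{-\mu-1})/(\mu n)$ for fixed $\mu$, where $W_{-1}$ is the lower branch of the Lambert function. So the whole gap in [1] comes from the lower bound $1/n$.

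*Proof.* The second equality follows from (1) and the means of exponential order statistics. Call this value $\theta$, and put
$$c_j=\frac1{\mu(n-j+1)},\qquad\beta_j=\max\{\theta-c_j,0\}\qquad(1\le j\le n).$$
The sequence $\beta_j$ is nonincreasing. The definition of $\theta$ gives $\sum_{j\le k}(\theta-c_j)\le1$ for every $k$, and hence $\sum_j\beta_j\le1$.

Fix an allocation of total load at least one. Let $r_i$ be the position of worker $i$ in the order of finishing; ties have probability zero. Since $W(T)\ge1$ and $\theta\le c_j+\beta_j$,
$$\theta\le\mathbb E\sum_i\ell_ic_{r_i}\mathbf 1\{T_i\le T\}+\mathbb E\sum_i\ell_i\beta_{r_i}\mathbf 1\{T_i\le T\}. \tag{4}$$
Let $\nu(t)=|\{i:\ell_i>t\}|$ count the workers that are still in the deterministic part of their runtime, and define
$$I=\int_0^\infty\frac{\nu(t)}n\Pr(T>t)\,dt .$$
We show that the two terms in (4) are at most $\mathbb ET-I$ and $I$, respectively.

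*The first term.* Let $R(t)=|\{j:T_j\ge t\}|$, so that $R(T_i)=n-r_i+1$. Condition on all finishing times other than $T_i$. On the event $T_i\ge t$, the quantity $\mathbf 1\{t\le T\}/R(t)$ equals a function $\varphi(t)$ that does not depend on $T_i$.

The density of $T_i$ is $(\mu/\ell_i)\mathbf 1\{t\ge\ell_i\}\Pr(T_i\ge t)$. Integrating $\varphi$ against this density and removing the conditioning gives
$$\mathbb E\big[\ell_ic_{r_i}\mathbf 1\{T_i\le T\}\big]=\frac{\ell_i}\mu\,\mathbb E\varphi(T_i)=\mathbb E\int_0^T\frac{\mathbf 1\{\ell_i\le t\le T_i\}}{R(t)}\,dt .$$
Summed over $i$, the numerators equal $R(t)-\nu(t)$. Since $R(t)\le n$, the first term of (4) is at most $\mathbb ET-I$.

*The second term.* Write $\ell_i=\int_0^\infty\mathbf 1\{\ell_i>t\}\,dt$. If $\ell_i>t$ and $T_i\le T$, then $T>t$. So the second term is at most
$$\int_0^\infty\mathbb E\Big[\mathbf 1\{T>t\}\sum_{i:\ell_i>t}\beta_{r_i}\Big]dt. \tag{5}$$
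Fix $t$, and condition on which workers have finished by time $t$ and when. This determines whether $T>t$, and the remaining finishing times stay independent. Let $G_i$ be the conditional mean of $\beta_{r_i}$. Then $\sum_iG_i\le1$.

We claim that $G_i\le G_j$ whenever $\ell_i>t\ge\ell_j$. If $j$ has already finished, then $r_j<r_i$ and the claim is immediate. Otherwise, $T_j$ is $t$ plus an exponential variable of mean $\ell_j/\mu$, while $T_i$ is $\ell_i$ plus an exponential variable of mean $\ell_i/\mu$. Thus $T_j$ is stochastically smaller than $T_i$.

Fix the other $n-2$ times. Let $\psi(a,b)$ be the value $\beta_r$ received by one of our two workers when it finishes at time $a$ and the other finishes at time $b$. This function is nonincreasing in $a$ and nondecreasing in $b$. Independence and stochastic ordering give $\mathbb E\psi(T_i,T_j)\le\mathbb E\psi(T_j,T_i)$, which proves the claim.

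The $\nu(t)$ workers with $\ell_i>t$ therefore have the smallest values $G_i$, and these values sum to at most $\nu(t)/n$. Hence (5) is at most $I$, and (4) gives $\theta\le\mathbb ET$. ∎

## IV. General Runtime Distributions

### A. Main Results

**Definition 2 (Worst-case loss with $d$ loads).** Let $\Gamma_d(n)=\sup_FT_d^\star/T^\star$, where the supremum is over mother distributions with $T^\star<\infty$.

By (1) and (2), $T_1^\star\le\mathbb EX_{(1)}\le nT^\star$, so $\Gamma_1(n)\le n$. Equal loads come within a logarithmic factor of this trivial limit.

**Theorem 4 (One load).** *As $n\to\infty$,*
$$\Gamma_1(n)=(1+o(1))\frac n{e\ln n}.$$

The example behind Theorem 4 has rare workers that are much faster than the typical worker. Without such workers the loss is smaller, but it is still unbounded.

**Proposition 5 (Slow outliers only).** *If $X_i\ge1$ and $F(\Delta)\ge1/2$, then $T_1^\star\le(\Delta+1)\log_2(4n)\,T^\star$. Conversely, fix $\eta\in(0,1/2]$. There is $M=M(n)$ such that $T_1^\star/T^\star=\Omega(\ln n)$ when $X_i=M$ with probability $\eta$ and $X_i=1$ otherwise.*

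**Theorem 6 (Several loads).** *For every fixed $d\ge2$, as $n\to\infty$,*
$$\Gamma_d(n)=\Theta\big(\ln^{(d-1)}n\big),$$
*with constants depending only on $d$.*

In the asymptotic arguments below, $n$ is assumed sufficiently large.

### B. Equal Loads

*Proof of the lower bound in Theorem 4.* Choose $p$ with $(1-p)^n=1/n$. Let $X_i=n^{-3}$ with probability $p$, and $X_i=1$ otherwise. If $N$ counts the fast workers, then $\mathbb EX_{(k)}/k\ge\Pr(N<k)/k$. There are three ranges of $k$.

- If $k\le\lfloor(n+1)p\rfloor+1$, the probabilities of $N=0,\dots,k-1$ are nondecreasing. Hence $\Pr(N<k)\ge k/n$.
- For larger $k\le n/2$, we have $\Pr(N<k)\ge1/2$, since a median of $N$ is at most $\lceil np\rceil$.
- For $k>n/2$, Markov's inequality gives $\Pr(N<k)\ge1-2p$.

Thus $T_1^\star\ge(1-2p)/n$, and $p\to0$.

Now give load $1/b$ to $b=\lfloor n/\ln n\rfloor$ workers and load $1$ to the rest. The runtime is always at most $1/b$. It is at most $n^{-3}$ if some worker with load $1$ is fast. Therefore
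$$T^\star\le n^{-3}+\frac{(1-p)^{n-b}}b\le n^{-3}+\frac e{nb},$$
and $T_1^\star/T^\star\ge(1-o(1))\,b/e$. ∎

*Proof of the upper bound in Theorem 4.* Fix $F$ and an allocation with $A=\mathbb ET<\infty$. Order the loads increasingly, and let $b$ be the least index with $\ell_1+\dots+\ell_b\ge1$. Every set of total load at least one contains a worker $i\ge b$, and such a worker has load at least $1/b$. Hence $T\ge b^{-1}\min_{i\ge b}X_i$, which gives
$$\int_0^\infty\bar F(x)^{n-b+1}dx\le bA. \tag{6}$$

Put $L=\ln n$. If $b\le n/L^2$, then $T_1^\star\le\mathbb EX_{(1)}\le nA/L^2$, which suffices. Assume $b>n/L^2$. Let $\lambda=L-12\ln L$, and choose $x_0,x_1$ with
$$\bar F(x_0)^n=e^{-\lambda},\qquad F(x_1)=L^{-3}.$$
By (6), $x_0e^{-\lambda}\le nA$, so $x_0\le n^2A/L^{12}$.

*Case 1: $x_1\le L^3x_0$.* Take $k=\lceil n/L^7\rceil$. For $x\ge x_1$, a union bound gives
$$\Pr(X_{(k)}>x)\le\binom n{k-1}\bar F(x)^{n-k+1}\le e^{kL-(b-k)/L^3}\,\bar F(x)^{n-b+1}\le\bar F(x)^{n-b+1}.$$
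By (1) and (6),
$$T_1^\star\le\frac{x_1+bA}k\le\Big(\frac n{L^2}+L^7\Big)A=o(n/L)\,A .$$

*Case 2: $x_1>L^3x_0$.* We use $k=1$. Let $Y=\min\{X_{(1)},x_0\}$, and let $N$ count the workers with $X_i\le x_1$. Then $\sum_i1/X_i\le(N+n/L^3)/Y$, so (2) gives $Y\le(N+n/L^3)T$. Since $N$ has mean $n/L^3$,
$$\mathbb EY\le\frac{3nA}{L^3}+x_0e^{-n/(3L^3)}=o(n/L)\,A .$$
For $x\ge x_0$ we have $\bar F(x)^{b-1}\le e^{-\lambda(b-1)/n}$. Using (6) and $be^{-\lambda b/n}\le n/(e\lambda)$,
$$\mathbb EX_{(1)}-\mathbb EY=\int_{x_0}^\infty\bar F(x)^ndx\le be^{-\lambda(b-1)/n}A\le e^{\lambda/n}\frac{nA}{e\lambda}.$$

In both cases $T_1^\star\le(1+o(1))\,nA/(eL)$, uniformly in $F$ and the allocation. ∎

*Proof of Proposition 5.* For the upper bound, define $A$ and $b$ as above. Since $X_i\ge1$, (6) gives $bA\ge1$. Take $k=1+\lfloor(b-1)/\log_2(2n)\rfloor$, so that $b/\log_2(4n)\le k\le b$. For $x\ge\Delta$,
$$\Pr(X_{(k)}>x)\le n^{k-1}2^{-(b-k)}\bar F(x)^{n-b+1}\le\bar F(x)^{n-b+1}.$$
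Hence $T_1^\star\le(\Delta+bA)/k\le(\Delta+1)\log_2(4n)\,A$.

For the lower bound, let $h=\lfloor\sqrt n\rfloor$ and $M=\eta^{-(n-4h)}/h$. Give load $1/h$ to $4h$ workers and load $1$ to the rest. Then
$$\mathbb ET\le1/h+e^{-h/4}+M\eta^{n-4h}\le3/h .$$
Let $j=\lceil10h\ln(1/\eta)/\ln n\rceil$, which is at most $\sqrt n$. For $k\le j$ we have $\mathbb EX_{(k)}/k\ge1/j$. For $k>j$, we have $X_{(k)}=M$ whenever exactly $j$ workers are fast. That event has probability at least
$$\binom nj\eta^n\ge n^{j/2}\eta^n\ge\eta^{n-5h},$$
so $\mathbb EX_{(k)}/k\ge\eta^{-h}/(hn)\ge1$. Thus $T_1^\star/T^\star\ge h/(3j)=\Omega(\ln n)$. ∎

### C. Reducing the Number of Loads

For a set $B$ of workers, let $T_B$ be the time at which the finished workers of $B$ first have total load at least one. The next lemma replaces an exponentially wide range of loads by one small load and the load $1$. Some tasks become as much as $M$ times slower. To compensate, the probability that the master has to wait for them falls by a factor of $M$.

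**Lemma 7 (Merging a range of loads).** *Let $1000\le k\le M\le e^{k/8000}$. Suppose every load in $B$ has the form $1/\kappa$, where $\kappa\in[k,M]$ is a power of two. Then there are an integer $h$ and new loads on $B$, all in $\{1,1/h\}$, whose completion time $T_B'$ satisfies*
$$\mathbb E\min\{T_B',Y\}\le2700\,\mathbb E\min\{T_B,Y\}$$
*for every random variable $Y\in[0,\infty]$ independent of $(X_i)_{i\in B}$.*

*Proof.* If the total load of $B$ is below one, then $T_B=\infty$ and any choice works. Otherwise, let $n_\kappa$ count the workers with load $1/\kappa$. By continuity there is $\tau>0$ such that
$$\sum_\kappa w_\kappa=\frac14,\qquad\text{where }p_\kappa=F(\kappa\tau)\text{ and }w_\kappa=\frac{n_\kappa p_\kappa}\kappa .$$
This sum is the mean work finished in $B$ by time $\tau$. Markov's inequality gives $\Pr(T_B>\tau)\ge3/4$, so
$$\mathbb E\min\{\tau,Y\}\le\tfrac43\,\mathbb E\min\{T_B,Y\}. \tag{7}$$

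*The new loads.* Choose a class $m$ with $\sum_{\kappa\le m}w_\kappa\ge1/8$ and $\sum_{\kappa\ge m}w_\kappa\ge1/8$. The classes $\kappa\le m$ with $w_\kappa<\kappa/(32m)$ have total weight below $1/16$, because the $\kappa$ are powers of two. The other classes $\kappa\le m$ therefore have total weight at least $1/16$. Among them, let $a$ maximize $p_\kappa/\kappa$. Then
$$k\le a\le m,\qquad w_a\ge\frac a{32m},\qquad\frac{|B|\,p_a}a\ge\frac1{16}.$$
Set $\gamma=10^{-3}$, $g=\lceil\gamma a/p_a\rceil$ and $h=\lceil\gamma a/2\rceil$. Since $\gamma a\ge1$,
$$g\le|B|,\qquad h\le\gamma a\le gp_a,\qquad g/h\le4/p_a .$$
Give load $1/h$ to any $g$ workers of $B$, and load $1$ to the others.

*Typical behavior.* Each of the $g$ workers with $X_i\le a\tau$ finishes by time $a\tau/h\le2000\tau$. The number of such workers is binomial with mean at least $\gamma a$. Hence
$$\Pr(T_B'>2000\tau)\le e^{-\gamma a/8}\le1/M. \tag{8}$$

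*The tail.* We claim that
$$\Pr(T_B'>Mt)\le\frac1M\Pr(T_B>t)\qquad(t\ge\tau). \tag{9}$$
Let $S=\{i\in B:X_i\le Mt\}$ and $p=F(Mt)$. Under the old loads, every worker finished by time $t$ lies in $S$. Under the new loads, every worker in $S$ has finished by time $Mt$.

If $p=1$, the left side of (9) is zero. Otherwise put $u=p/(1-p)$, and note that $u\ge p\ge p_\kappa$ for every class. Let $Z$ be the sum of $u^{|S_0|}$ over all $S_0\subseteq B$ whose old load is below one. Define $Z'$ in the same way for the new loads. Then
$$\Pr(T_B>t)\ge(1-p)^{|B|}Z,\qquad\Pr(T_B'>Mt)\le(1-p)^{|B|}Z'.$$
By (3),
$$Z'=\sum_{j<h}\binom gju^j\le\Big(\frac{4eu}{p_a}\Big)^h .$$

To bound $Z$, let $N_\kappa$ count the workers whose old load is at most $1/\kappa$. For integers $1\le j<\kappa$ with $j\le N_\kappa$,
$$Z\ge\binom{N_\kappa}ju^j\ge\Big(\frac{N_\kappa u}j\Big)^j .$$
We apply this twice.

- We have $N_mp\ge\sum_{\kappa\ge m}\kappa w_\kappa\ge m/8$. Taking $(\kappa,j)=(m,m/16)$ gives $Z\ge2^{m/16}$.
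- We have $2h<a$, $2h\le m/8\le N_m\le N_a$, and $N_a\ge n_a=aw_a/p_a$. Taking $(\kappa,j)=(a,2h)$ gives $Z\ge(w_au/p_a)^{2h}$.

The geometric mean of these two bounds yields
$$\frac{Z'}Z\le2^{-m/32}\Big(\frac{4e}{w_a}\Big)^h\le2^{-m/32}\Big(\frac{128e\,m}a\Big)^{\gamma a}\le2^{-m/32}e^{6\gamma m}\le e^{-m/100}\le\frac1M .$$
The third inequality uses $y\ln(128e/y)\le6$ for $y=a/m\in(0,1]$. This proves (9).

*Integration.* We have $\mathbb E\min\{T_B',Y\}=\int_0^\infty\Pr(T_B'>s)\Pr(Y>s)\,ds$.

- The range $s\le2000\tau$ contributes at most $2000\,\mathbb E\min\{\tau,Y\}$.
- By (8), the range $2000\tau<s<M\tau$ contributes at most $M^{-1}\mathbb E\min\{M\tau,Y\}\le\mathbb E\min\{\tau,Y\}$.
- For $s\ge M\tau$, substitute $s=Mt$ and use (9) together with $\Pr(Y>Mt)\le\Pr(Y>t)$. This range contributes at most $\mathbb E\min\{T_B,Y\}$.

By (7), the total factor is at most $2001\cdot\frac43+1<2700$. ∎

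*Proof of the upper bound in Theorem 6.* Fix an allocation with runtime $T$. Workers with $\ell_i<1/(2n)$ have total load below $1/2$, and we set them aside. Replace each other load by the power of two $\tilde\ell_i\in[2d\ell_i,4d\ell_i)$. Then $\tilde\ell_i\ge1/n$. These loads serve only for comparison and may exceed one.

Define $K_d=n$ and $K_j=8000\ln K_{j+1}$ for $j=d-1,\dots,1$. Then $1000\le K_1<\dots<K_d$ and $K_1=O(\ln^{(d-1)}n)$. Partition the retained workers into $d$ groups. In $B_0$ we put those with $\tilde\ell_i>1/K_1$. In $B_j$, for $1\le j<d$, we put those with $\tilde\ell_i\in[1/K_{j+1},1/K_j]$, assigning endpoints arbitrarily.

At time $T$, some group has finished at least $1/(2d)$ units of its original load. So under the loads $\tilde\ell_i$,
$$\min_{0\le j<d}T_{B_j}\le4d\,T .$$

Give load $1$ to every worker in $B_0$. This multiplies $T_{B_0}$ by at most $K_1$. Next apply Lemma 7 to $B_1,\dots,B_{d-1}$ in turn, each time taking $Y$ to be the least completion time of the other groups. Finally, give load $1$ to the workers set aside.

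The resulting allocation has at most $d$ distinct loads. Its expected runtime is at most $4d\cdot2700^{d-1}K_1\,\mathbb ET$. ∎

**Remark 1 (Implementation).** This allocation needs no decoding across groups. Each group with load $1/h$ runs the MDS scheme of [1] with threshold $h$, and the workers with load $1$ compute the whole product. The master accepts the first complete answer.

### D. A Distribution That Needs $d+1$ Loads

We now prove the lower bound in Theorem 6. The distribution has $d+1$ speed levels. Each slow level matters only on a rare event, and each calls for its own range of loads.

*1) The distribution.* Let
$$k_d=\lfloor\sqrt n\rfloor,\qquad k_j=\big\lfloor\tfrac16\ln k_{j+1}\big\rfloor\quad(1\le j<d),\qquad k_0=1 .$$
Then $k_1=\Theta(\ln^{(d-1)}n)$. Put
$$\lambda_0=k_1,\qquad\lambda_j=k_j^2\quad(1\le j<d),\qquad\lambda_d=n,\qquad p_j=\lambda_j/n .$$
Each worker independently draws a level in $\{0,\dots,d\}$, with $\Pr(\text{level}\le j)=p_j$. For $j\ge1$, let $E_j$ be the event that no worker has level below $j$. Its probability is $\pi_j=(1-p_{j-1})^n$.

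A worker of level $j$ has $X_i=x_j$, where
$$x_0=1,\qquad x_j=s_j/\pi_j\quad(j\ge1),\qquad s_1=k_1,\qquad s_j=\sqrt{k_j}\quad(j\ge2).$$
For $i\ge2$, we have $x_i/x_{i-1}\ge e^{\lambda_{i-1}-\lambda_{i-2}}\ge e^{k_{i-1}^2/2}$, whereas $\lambda_i=e^{O(k_{i-1})}$. So the $x_j$ are increasing, and
$$x_j\sum_{i>j}\frac{\lambda_i}{x_i}=o(1)\qquad(1\le j\le d). \tag{10}$$

*2) An allocation with bounded expected runtime.* For $1\le j\le d$, form tier $j$ from $n_j=\lceil2k_j/p_j\rceil$ workers, each with load $1/k_j$. Since
$$n_j\le3k_j/p_j\le3n/k_j,$$
these tiers use $o(n)$ workers. The remaining workers form tier $0$ and have load $1$.

Let $J$ be the least $j$ for which some tier $i\le j$ contains at least $k_i$ workers of level at most $j$. Always $J\le d$. If $J=j$, then $T\le x_j$. If, in addition, tier $j$ contains $k_j$ workers of level at most $j$, then $T\le x_j/k_j$. For $j\ge1$, this additional condition fails with probability at most $e^{-k_j/4}\le1/k_j$.

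For $j\ge1$, the event $J\ge j$ is contained in the event $D_j$ that every tier $i<j$ has fewer than $k_i$ workers of level at most $j-1$. Since $D_j$ is independent of tier $j$,
$$\mathbb ET\le1+\sum_{j=1}^d\frac{2x_j}{k_j}\Pr(D_j). \tag{11}$$

Write $p=p_{j-1}$ and $u=p/(1-p)\le2p$. Then
$$\Pr(D_j)=\pi_j\,(1-p)^{-\sum_{i\ge j}n_i}\prod_{1\le i<j}Z_i,\qquad Z_i=\sum_{r<k_i}\binom{n_i}ru^r .$$
Because $\lambda_{j-1}\le k_j$, we have $p\sum_{i\ge j}n_i\le3+o(1)$. So the middle factor is at most $e^8$.

By (3), $Z_i\le(6e\lambda_{j-1}/\lambda_i)^{k_i}$. For $i=j-1$, this bound is $(6e)^{k_{j-1}}$, and $\ln(6e)<3$. For $i<j-1$, its logarithm is $O(\ln^2k_{j-1})$. Hence, for $j\ge2$,
$$\prod_{1\le i<j}Z_i\le e^{3k_{j-1}}\le\sqrt{k_j}=k_j/s_j .$$
For $j=1$, the empty product also equals $k_1/s_1$. Substituting into (11) gives
$$T^\star\le1+2e^8d. \tag{12}$$

*3) Every allocation with $d$ loads is slow.* Consider the intervals
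$$I_0=\big(\tfrac14,1\big],\qquad I_j=\Big[\frac1{8\lambda_j},\ \frac{k_1}{4s_j}\Big]\quad(1\le j\le d).$$
They are pairwise disjoint, because $I_1$ ends at $1/4$ and $s_{j+1}\ge e^{3k_j}$ for $1\le j<d$. An allocation with at most $d$ distinct loads must miss one of them.

Suppose it misses $I_j$ for some $j\ge1$. Condition on $E_j$. The levels remain independent, and level $i$ has probability at most $2p_i$. Let $t=k_1x_j/(4s_j)\le x_j$.

- A worker with load above $I_j$ cannot finish by time $t$.
- A worker of level $j$ with load below $I_j$ contributes at most $1/(8\lambda_j)$ to $W(t)$.
- By (2), a worker of level $i>j$ contributes at most $x_j/x_i$.

With (10), this gives $\mathbb E[W(t)\mid E_j]\le1/4+o(1)$. Markov's inequality then gives $\Pr(T>t\mid E_j)\ge1/2$, so
$$\mathbb ET\ge\pi_jt/2=k_1/8 .$$

Suppose instead that the allocation misses $I_0$, so that all loads are at most $1/4$. The probability that exactly two workers have level $0$ is
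$$\binom n2p_0^2(1-p_0)^{n-2}\ge\pi_1k_1^2/4 .$$
Condition on this event and on the identity of the two workers. Together they contribute at most $1/2$. Let $t=x_1/(10\lambda_1)$. By (2) and (10), the mean contribution of the other workers to $W(t)$ is at most
$$2t\sum_{i\ge1}\lambda_i/x_i=\tfrac15+o(1).$$
So their contribution is below $1/2$ with probability at least $1/2$, and in that case $T>t$. Since $\lambda_1=k_1^2$,
$$\mathbb ET\ge\frac{\pi_1k_1^2}4\cdot\frac12\cdot\frac{x_1}{10k_1^2}=\frac{k_1}{80}.$$

Thus $T_d^\star\ge k_1/80$. Together with (12), this gives $\Gamma_d(n)=\Omega(\ln^{(d-1)}n)$ and completes the proof of Theorem 6. ∎

**Remark 2 (Scope of the examples).** The distributions in this section depend on $n$. Those in Proposition 5 and Theorem 6 also have an extremely wide range of values. They show what can be guaranteed from homogeneity alone, and they do not predict gains of this size on any particular cluster.

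## V. Conclusion

We have studied how far the choice of task sizes can improve coded computation when loads are fixed in advance and each worker sends one message. For shifted-exponential runtimes, the MDS scheme of [1] with the best $k$ cannot be improved at any cluster size. For general runtimes, equal loads can lose a factor asymptotic to $n/(e\ln n)$. A second load reduces the worst-case loss to order $\ln n$, and each further load applies one more logarithm.

Three questions remain. The proof of Theorem 3 relies on memorylessness, and we do not know whether equal loads are optimal for a wider class, such as all log-concave densities. The constants in Theorem 6 depend on $d$, so it is open whether $O(\log^*n)$ loads always achieve a constant factor. Finally, it would be useful to find the corresponding hierarchy when each worker may return a bounded number of partial results.
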